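\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Gm}{G_{\max}}
\newcommand{\AP}{\texttt{A.P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}

\title{The Price of High Probability in Adversarial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a regret rate that is attainable in expectation under bandit feedback is always attainable with high probability. It is not, even when the rewards are fixed in advance and the benchmark is the best single action. There are bandit problems with expected regret $O(\sqrt T)$ on which every algorithm can be made to incur regret $\Omega(T^{5/8})$ with probability $0.99$.

The exponent $5/8$ is exact. We give a black-box reduction that turns any algorithm with expected regret $O(\sqrt T)$, for any problem in which the learner sees its own reward, into one with regret $O(T^{5/8}\ln^{1/4}(1/\delta))$ with probability $1-\delta$. If a context is shown before each decision, the answer becomes $T^{2/3}\ln^{1/3}(1/\delta)$. Both bounds are optimal up to constant factors, and we determine their counterparts for every expected rate $T^\beta$ with $1/2\le\beta<1$.
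\end{abstract}

\section{INTRODUCTION}

A deployed learning algorithm is run once, and its user cares about that run more than about the average over all runs. With full supervision the distinction hardly matters. A learner that sees each outcome can recompute its prediction with new random bits on every round. On a fixed sequence its rewards are then independent, and its regret is within $O(\sqrt{T\ln(1/\delta)})$ of the mean with probability $1-\delta$. A bandit learner cannot do this, because its random bits decide what it gets to see.

Beygelzimer, Langford, Li, Reyzin and Schapire~\cite{BLLRS} overcame this difficulty for $K$ actions and $N$ policies. Regret $O(\sqrt{KT\ln N})$ was known in expectation~\cite{ACFS}, while the available high probability bounds grew as $T^{2/3}$. Their algorithm \texttt{Exp4.P} closed the gap. Similar gaps have been closed in many other bandit problems, each time by redesigning the algorithm. This record suggests a general principle, analogous to confidence boosting in PAC learning~\cite{HKLW}: a rate that is attainable in expectation should be attainable reliably, up to logarithmic factors.

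We show that the principle is false and determine exactly how far it can fail. Suppose that for each horizon $n\le T$, some algorithm has expected regret $O(n^\beta)$ on every fixed sequence. The table gives the best regret achievable with probability $1-\delta$, in the worst case over all such problems and up to constant factors. Here $L=\ln(5/\delta)$ may be as large as $T^{(1-\beta)/4}$.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c}
& $\beta=1/2$ & $1/2\le\beta<1$\\ \hline
no contexts, best fixed action & $T^{5/8}L^{1/4}$ & $T^\beta\,(T^{1-\beta}L)^{\frac{1-\beta}{3-2\beta}}$\\
contexts, best policy in a class & $T^{2/3}L^{1/3}$ & $T^\beta\,(T^{1-\beta}L)^{\frac{1-\beta}{2-\beta}}$
\end{tabular}
\end{center}

The upper bounds (Theorem~\ref{thm:main}) come from one reduction. It makes a constant number of calls to the given algorithm per round on average, and it has no dependence of its own on the number of actions or policies. The lower bounds (Theorem~\ref{thm:lower}) hold for finite problems in which the reward is the only feedback. We also give a single problem that separates the two criteria at every large horizon (Theorem~\ref{thm:single}). Consequently, no complexity measure can characterize both minimax expected regret and minimax median regret up to factors $T^{o(1)}$.

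The results have two limitations. They concern oblivious adversaries only. Also, the hard problems are built for the purpose, with very many actions and exactly observed feedback. When the only feedback is a noisy reward, our upper bounds still apply, but we do not know whether they are tight.

\smallskip\noindent
{\bf Related work:}\quad
High probability bounds are known for $K$-armed bandits and expert advice~\cite{ACFS,BLLRS,Neu}, linear bandits~\cite{BDHKRT,AR,LLWZ,ZL,Mayo}, episodic decision processes~\cite{LLWZ} and finite partial monitoring~\cite{LS}. These methods work by modifying the learner's reward estimates. Gerchinovitz and Lattimore~\cite{GL} proved lower bounds on the dependence on $\delta$ for $K$ arms, where the dependence on $T$ remains $\sqrt T$.

The closest general theory is that of Foster, Rakhlin, Sekhari and Sridharan~\cite{FRSS}, who also allow arbitrary observations alongside the reward. Their high probability upper bound depends on the logarithm of the number of actions, and their lower bound is for algorithms with controlled tails. Cutkosky, Das and Purohit~\cite{CDP} boost the confidence of \emph{stochastic} bandit algorithms by applying Markov's inequality to several copies. That argument needs nonnegative regret, whereas adversarial regret can be very negative. Audibert~\cite{Aud} showed that rare negative excess risk can hide the poor typical behavior of a particular aggregation rule. In our examples the same effect defeats every algorithm. We know of no earlier polynomial separation of the two minimax rates for oblivious bandit problems.

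Several of our tools are familiar: blocking~\cite{AK,ADT}, online gradient ascent~\cite{Zin}, empirical Bernstein bounds~\cite{MP}, and the optimistic estimates of~\cite{ACFS,BLLRS}. The division of traffic into a learning bucket and a deployment bucket is taken from the experiments in~\cite{BLLRS}. Bandit problems whose reward values carry coded information appear in~\cite{AKS,HY}.

\smallskip\noindent
{\bf Two simpler reductions, and where the exponent comes from}

The following informal discussion assumes expected regret $\sqrt n$ and constant $\delta$.

{\bf Strategy 1}: Deal the rounds at random to $m$ copies of the algorithm. The expected regret rises to $\sqrt{mT}$ and the fluctuations fall to $T/\sqrt m$. The best choice of $m$ gives $T^{3/4}$.

{\bf Strategy 2}: In addition, send most of the traffic to the copies that are doing well. The gain grows with the variance among the copies and cancels the fluctuations. However, the algorithm's mean may rely on a windfall that has probability about $1/m$, and that none of the copies receives. A windfall of size $T$ then costs $T/m$, and the best choice of $m$ gives $T^{2/3}$.

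Without contexts one can do better. A copy changes its action only once in about $m$ rounds. Restarting the algorithm every $m$ rounds comes within $T/\sqrt m$ of every such slowly changing sequence of actions. So either restarting is itself very profitable, or no windfall is much larger than $T/\sqrt m$. Balancing $\sqrt{mT}$ against $T/m^{3/2}$ gives $T^{5/8}$.

\section{PROBLEM SETTING AND NOTATION}

A \emph{problem} consists of a set of actions and a set of outcomes. An outcome assigns to each action a reward in $[0,1]$ and an observation. Before play, the world fixes an arbitrary sequence of $T$ outcomes. On round $t$ the learner chooses an action $a_t$, and then sees its reward $r_t(a_t)$ and the corresponding observation. The problem has \emph{reward-only feedback} if the observations are empty. The regret of an algorithm $A$ is $\Gm-G_A$, where
\[
G_A=\sum_{t=1}^T r_t(a_t),\qquad \Gm=\sup_a\sum_{t=1}^T r_t(a).
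\]

In a \emph{contextual} problem each outcome also includes a context, which is shown before the learner acts. For a map $a$ from contexts to actions, $r_t(a)$ denotes the reward of the action it selects on round $t$. The supremum in $\Gm$ then runs over a given class of such maps.

We say that $A$ has \emph{expected regret $R$} if, when told any horizon $n\le T$, it satisfies $\Gm-\E[G_A]\le R(n)$ on every sequence of $n$ outcomes. We take $R\ge0$. The \emph{advice} of a running copy of $A$ is its next action. In a contextual problem, the advice is the map from contexts to actions determined by the copy's state and its random bits for the next round.

Throughout, $c$ denotes a positive absolute constant that may change between occurrences, and
\[
L=\ln(5/\delta),\qquad \Lambda=L+\ln T .
\]
For $\beta\in[1/2,1)$, let $\alpha=3-2\beta$ for problems without contexts and $\alpha=2-\beta$ for contextual problems. The entries of the table above are
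\begin{equation}\label{eq:Q}
Q=T^\beta m_*^{1-\beta}=TL\,m_*^{1-\beta-\alpha},\qquad\text{where } m_*=(T^{1-\beta}L)^{1/\alpha}.
\end{equation}
We call $(T,\delta)$ \emph{admissible} if $\delta\le0.99$, $L\le T^{(1-\beta)/4}$, and $T$ exceeds a threshold depending only on $\beta$. In this range $T^{(1-\beta)/2}L^{1/2}\le m_*\le T^{5/12}$. For a large enough threshold, $m=\lceil m_*\rceil$ therefore satisfies
\begin{equation}\label{eq:cond}
L\Lambda\le m,\qquad \lfloor T/(30m)\rfloor\ge\max\{4,L^2\}.
\end{equation}

\section{A GENERAL RESULT FOR RANDOM SPLITS}

Copies that receive disjoint sets of rounds are not independent, and a black box may react strongly to a single round. We first show that this dependence costs only a factor of two in exponential moment bounds.

Let $\sigma_1,\dots,\sigma_n$ be uniformly random permutations of $\{1,\dots,M\}$, and let $\omega_1,\dots,\omega_M$ be further random variables, all mutually independent. A random variable \emph{belongs to position $j$} if it is a function of $\sigma_1(j),\dots,\sigma_n(j)$ and $\omega_j$.

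\begin{thm}\label{thm:split}
Let $U_1,\dots,U_m$ belong to distinct positions.
\begin{enumerate}
\item[(a)] If each $U_i\in[0,1]$, then for all real $c_1,\dots,c_m$,
\[
\E\exp\Big(\sum_i c_i(U_i-\E U_i)\Big)\le\exp\Big(\frac14\sum_i c_i^2\Big).
\]
\item[(b)] Suppose that each $U_i$ has mean $\nu$ and that $|U_i-\nu|\le1/(2\lambda)$ for some $\lambda>0$. Let $\bar U=\frac1m\sum_iU_i$ and $V=\frac1m\sum_i(U_i-\bar U)^2$. With probability at least $1-e^{-L}$,
\[
\bar U-2\lambda V\le\nu+\frac{4L}{\lambda m}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Carlen, Lieb and Loss~\cite{CLL} proved that the permanent of an $M\times M$ matrix is at most $M!/M^{M/2}$ times the product of the Euclidean norms of its columns. Dividing by $M!$ gives
\begin{equation}\label{eq:cll}
\E\prod_j\phi_j\le\prod_j\big(\E\phi_j^2\big)^{1/2}
\end{equation}
whenever each $\phi_j\ge0$ is a function of $\sigma_1(j)$ alone. The same inequality holds whenever $\phi_j\ge0$ belongs to position $j$. Indeed, integrate out the permutations one at a time, each time replacing $\phi_j$ by the square root of the conditional mean of $\phi_j^2$. Then integrate out the $\omega_j$ using independence and Jensen's inequality.

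Part (a) follows from (\ref{eq:cll}) and Hoeffding's lemma. For (b), let $\xi_i=U_i-\nu$ and $\phi_i=\exp((\lambda\xi_i-\lambda^2\xi_i^2)/2)$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, we have $\E\phi_i^2\le1$. By (\ref{eq:cll}) and Markov's inequality, with probability at least $1-e^{-L}$,
\[
\bar U-\nu\le\lambda V+\lambda(\bar U-\nu)^2+\frac{2L}{\lambda m}.
\]
If $\bar U\le\nu$, the claim is trivial. Otherwise $\lambda(\bar U-\nu)^2\le(\bar U-\nu)/2$, and the claim follows by rearranging.
\end{proof}

\section{A HIGH PROBABILITY REDUCTION}

Algorithm~\ref{alg} turns an algorithm $A$ into an algorithm \AP. It works in blocks of $30m$ consecutive rounds and maintains $m$ long-lived copies of $A$, each of which receives at most one round per block. It also maintains a distribution $p_b$ over these copies. To \emph{follow the mixture} on a round is to draw a copy from $p_b$ and use its advice, without giving it feedback. A \emph{fresh copy} is a new instance of $A$ with horizon $m$, discarded at the end of the block.

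\begin{algorithm}[t]
\caption{\AP}\label{alg}
\textbf{parameters:} $T$, $\delta$, and an integer $m$. Let $\epsilon=R(m)/m$ without contexts and $\epsilon=1$ with contexts. Set
\[
n=\lfloor T/(30m)\rfloor,\qquad \eta=1/\sqrt n,\qquad w=n\epsilon+17\sqrt n\,\Lambda .
\]
\textbf{initialization:} Start $m$ copies of $A$ with horizon $n$ and independent random bits, all active. Let $p_1$ be uniform and $H_0=0$.

\smallskip
\textbf{for each} block $b=1,\dots,n$
\begin{enumerate}
\item Assign the rounds of the block to positions $1,\dots,30m$ by a uniformly random bijection. Cut the positions into $30$ groups of size $m$. Positions $1,\dots,m$ form the \emph{learning bucket}, and the other $29$ groups form the \emph{deployment bucket}. Rounds are played in their original order.
\item If fewer than $m/3$ copies are active, play each of the $30$ groups with its own fresh copy and go to the next block.
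\item On position $i\le m$, if copy $i$ is active, use its advice, give it the feedback, and call the reward $x_{i,b}$. Otherwise follow the mixture.
\item Before the block is played, draw $I_b\in\{0,1\}$ with mean $q_b=\max\{2\eta,\,(1+e^{-\eta H_{b-1}})^{-1}\}$. If $I_b=0$, follow the mixture on the deployment bucket. If $I_b=1$, play each of its groups with its own fresh copy, and let $z_b$ be their average reward per round.
\item Set $u_b=\sum_ip_{i,b}x_{i,b}$, $\ y_b=u_b+I_b(z_b-u_b)$, and $H_b=H_{b-1}+(y_b-u_b+\eta)/q_b$.
\item Retire every active copy $i$ with $\sum_{k\le b}(y_k-x_{i,k})>12w$.
\item Let $\cP_{b+1}$ be the set of distributions on the active copies with all weights at most $3/m$. If it is nonempty, let $p_{b+1}$ be the Euclidean projection of $p_b+(\eta/m)x_b$ onto it, with unobserved entries of $x_b$ set to zero.
\end{enumerate}
Play arbitrarily on any remaining rounds.
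\end{algorithm}

\begin{thm}\label{thm:main}
Let $A$ have expected regret $R$, and let $m$ satisfy (\ref{eq:cond}). On every sequence of $T$ outcomes, with probability at least $1-\delta$,
\[
\Gm-G_{\AP}\le c\,\big(mR(n)+m\sqrt n+n\epsilon L\big).
\]
In particular, if $R(n)=Cn^\beta$ with $C\ge1$ and $(T,\delta)$ is admissible, then $m=\lceil m_*\rceil$ gives regret at most $c\,CQ$.
\end{thm}

We need some notation and two lemmas. Because the outcomes are fixed, we can define $x_{i,b}$ for all $b\le n$ as the reward copy $i$ would receive if it were always run on its position. Likewise $z_b$ is defined even when $I_b=0$. Let $b^*$ be the last block in which Step 2 does not apply. For $b>b^*$, let $z_b$ be the average reward over the whole block and put $u_b=y_b=z_b$. Conditional means in block $b$ are taken given the earlier blocks and the advice of all $m$ copies for block $b$.

Let $\bar r_b(a)$ be the average of $r_t(a)$ over block $b$. Let $\mu_b$ be the expected reward per round of a fresh copy on a uniformly random set of $m$ rounds of that block. Define the deterministic numbers $d_b=\mu_b+\epsilon$. Then
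\begin{equation}\label{eq:ceiling}
\bar r_b(a)\le d_b\qquad\text{for every possible advice }a.
\end{equation}
Without contexts, this is the guarantee of $A$ at horizon $m$, averaged over the random set. With contexts it holds because $\epsilon=1$. We measure all rewards by their shortfall from $d_b$.

The first lemma shows that the cumulative sums of $y_b$ track those of the unknown $d_b$ to within $w$. It also shows that $y_b$ falls behind the mixture by only $O(\sqrt n+L)$ in total.

\begin{lem}\label{lem:coarse}
With probability at least $1-3e^{-L}$, the following hold for every copy $i$, every interval $J$ of blocks, and every $b\le n$:
\begin{gather}
\sum_{k\in J}(d_k-x_{i,k})\ge-w,\qquad \sum_{k\in J}(d_k-u_k)\ge-w,\qquad \sum_{k\in J}(d_k-y_k)\ge-w,\label{eq:a}\\
\sum_{k\in J}(d_k-z_k)\le w,\qquad \sum_{k\le b}(d_k-y_k)\le w,\label{eq:b}\\
\sum_{k\le n}(u_k-y_k)\le11\sqrt n+4L.\label{eq:c}
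\end{gather}
\end{lem}

Its proof is in the appendix. For the second lemma, define
\[
Y_i=\sum_{b\le n}(d_b-x_{i,b}),\qquad U_i=\max\{-w,\min\{Y_i,10w\}\},
\]
and let $\bar U$ and $V$ be as in Theorem~\ref{thm:split}. Let $b_i\le b^*$ be the last block in which copy $i$ is actually run. Put $\tilde x_{i,b}=x_{i,b}$ for $b\le b_i$ and $\tilde x_{i,b}=u_b$ for $b>b_i$. Finally, let
\[
Z_i=\sum_{b\le n}(d_b-\tilde x_{i,b}),\qquad
Z=\frac1{30m}\sum_{i=1}^mZ_i+\frac{29}{30}\sum_{b\le n}(d_b-y_b).
\]
Thus $30mZ$ is the shortfall of \AP\ when each round that follows the mixture is credited with $u_b$ in place of its true reward.

\begin{lem}\label{lem:var}
On the event of Lemma~\ref{lem:coarse},
\[
Z\le\bar U-\frac V{20w}+13\sqrt n+4L .
\]
\end{lem}

\begin{proof}
The sets $\cP_b$ decrease with $b$, where $\cP_1$ is defined with all copies active. Each $p\in\cP_b$ satisfies $\|p-p_1\|^2\le2/m$, and each reward vector has squared norm at most $m$. The standard analysis of projected gradient ascent with step $\eta/m$ therefore gives
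\begin{equation}\label{eq:ogd}
\sum_{b\le b^*}\Big(\sum_ip_ix_{i,b}-u_b\Big)\le\frac1\eta+\frac{\eta n}2=\frac32\sqrt n\qquad\text{for all }p\in\cP_{b^*}.
\end{equation}

\emph{Only copies with $Y_i>10w$ are retired.} Suppose copy $i$ is retired after block $b$. By Step 6 and (\ref{eq:a}),
\[
Y_i=\sum_{k\le b}(d_k-y_k)+\sum_{k\le b}(y_k-x_{i,k})+\sum_{k>b}(d_k-x_{i,k})>-w+12w-w .
\]

\emph{Every $Z_i$ is at most $31w$.} Copy $i$ was not retired before block $b_i$, so (\ref{eq:b}) gives
\[
\sum_{b\le b_i}(d_b-x_{i,b})\le w+12w+1\le14w .
\]
All copies in the support of $p_{b^*}$ have $b_i=b^*$. Taking $p=p_{b^*}$ in (\ref{eq:ogd}) thus gives $\sum_{b\le b^*}(d_b-u_b)\le15w$. By (\ref{eq:a}), the part of this sum over $b_i<b\le b^*$ is at most $16w$. The blocks after $b^*$ contribute at most $w$ to $Z_i$, by (\ref{eq:b}). The total is at most $14w+16w+w$.

\emph{Case 1: $\bar U>5w$.} The $U_i$ lie in an interval of length $11w$, so $V\le(11w)^2/4$ and $\bar U-V/(20w)>3w$. On the other hand, $Z\le31w/30+w<3w$ by (\ref{eq:b}).

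\emph{Case 2: $\bar U\le5w$.} Consider the distribution
\[
p_i=\frac{10w-U_i}{m(10w-\bar U)} .
\]
Its weights are at most $11/(5m)$. Copies in its support have $Y_i<10w$, so they are never retired. Hence $b^*=n$ and $p\in\cP_n$. These copies also satisfy $Z_i=Y_i=U_i$, because $Y_i\ge-w$ by (\ref{eq:a}). Direct computation gives
\[
\sum_ip_iU_i=\bar U-\frac V{10w-\bar U}\le\bar U-\frac V{11w}.
\]
Together with (\ref{eq:ogd}) and (\ref{eq:c}), this yields
\[
\sum_b(d_b-y_b)\le\bar U-\frac V{11w}+13\sqrt n+4L .
\]
Every other copy has $U_i=10w\ge\bar U+5w$. Such copies make up a fraction at most $V/(25w^2)$ of all copies, and each has $Z_i\le U_i+21w$. So $\frac1m\sum_iZ_i\le\bar U+V/w$. Combine the last two bounds with weights $29/30$ and $1/30$, and use $\frac1{30}-\frac{29}{330}<-\frac1{20}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The variables $U_i$ are identically distributed and belong to distinct positions. By Theorem~\ref{thm:split}(b) with $\lambda=1/(40w)$, with probability at least $1-e^{-L}$,
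\begin{equation}\label{eq:bern}
\bar U-\frac V{20w}\le\E U_1+\frac{160\,wL}m .
\end{equation}
The conditional mean of $x_{1,b}$ is at most $d_b$, by (\ref{eq:ceiling}). The Azuma--Hoeffding inequality shows that $Y_1<-w$ has probability at most $e^{-2w^2/n}\le1/T$. Since $Y_1\ge-n$ always, $\E U_1\le\E Y_1+1$.

Copy $1$ sees one uniformly random round from each block, chosen independently of its random bits. Conditional on these choices it faces a fixed sequence, so the guarantee of $A$ applies. Averaging over the choices and allowing for fewer than $30m$ leftover rounds, we get
\begin{equation}\label{eq:mean}
\E Y_1\le\sum_bd_b-\frac{\Gm}{30m}+1+R(n).
\end{equation}

It remains to restore the true rewards of the mixture. Let $\zeta_b$ be the sum of $(r_t(a_t)-u_b)/(30m)$ over the rounds of block $b$ that follow the mixture. Then
\[
\frac{G_{\AP}}{30m}\ge\sum_bd_b-Z+\sum_b\zeta_b .
\]
Given the past, the advice and $I_b$, the variable $\zeta_b$ has mean zero. It is a linear combination of rewards that belong to distinct positions, and its squared coefficients sum to at most $1/(30m)+\|p_b\|^2\le4/m$. By Theorem~\ref{thm:split}(a), the conditional mean of $e^{s\zeta_b}$ is at most $e^{s^2/m}$ for all real $s$. Hence $\sum_b\zeta_b\ge-2\sqrt{nL/m}$ with probability at least $1-e^{-L}$.

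All these events hold together with probability at least $1-5e^{-L}=1-\delta$. On their intersection, Lemma~\ref{lem:var}, (\ref{eq:bern}) and (\ref{eq:mean}) give
\[
\Gm-G_{\AP}\le30m\Big(R(n)+2+13\sqrt n+4L+2\sqrt{nL/m}\Big)+4800\,wL .
\]
By (\ref{eq:cond}), we have $L\le\sqrt n$, $L\le m$, and $wL\le n\epsilon L+17m\sqrt n$. This proves the first claim. For $R(n)=Cn^\beta$ the bound is at most $c\,C(T^\beta m^{1-\beta}+TLm^{1-\beta-\alpha})$, and (\ref{eq:Q}) gives the second claim.
\end{proof}

The proof also covers outcomes that specify only a distribution of feedback for each action, with rewards in $[0,1]$ and with $\Gm$ defined by mean rewards. One attaches the independent noise of each round to the position that plays it.

\section{A MATCHING LOWER BOUND}\label{sec:lower}

The next theorem applies to all algorithms, with no restriction to reductions or to efficient methods.

\begin{thm}\label{thm:lower}
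Let $\beta\in[1/2,1)$ and let $(T,\delta)$ be admissible. In each of the two settings, with and without contexts, there is a finite problem with reward-only feedback such that:
\begin{enumerate}
\item[(a)] some algorithm has expected regret at most $9n^\beta$ for every $n\le T$;
\item[(b)] for every algorithm there is a sequence of $T$ outcomes on which its regret is at least $c\,Q$ with probability greater than $\delta$.
\end{enumerate}
\end{thm}

The best action will earn a small steady reward for naming a secret. The learner rarely discovers the secret, but when it does, it can also earn a larger bonus by following a moving target. This windfall pays for the expected regret. The difficulty is that (a) must hold on \emph{all} sequences. The world could hold the target still, so that a fixed action earns the bonus too, or it could move the target unpredictably. A chain of tokens ensures that doing either for long gives the secret away.

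\smallskip\noindent
{\bf The problem.}\quad Let $m=\lceil m_*\rceil$. Take $\ell=m$ without contexts and $\ell=1$ with contexts. Set
\[
S=\lceil T/\ell\rceil,\quad N=\lceil T/m\rceil,\quad P=\Big\lceil\frac T{\ln(1/\delta)}\Big\rceil+1,\quad
\gamma=\frac{\ell^{\beta-1}}2,\quad \Delta=\min\Big\{N^{\beta-1},\frac{\gamma N}{4P}\Big\}.
\]
Since $m\ge L$, we have $N\le P$, and so $\Delta\le\gamma/4\le1/8$.

Let $\cT$ be a large finite set of \emph{tokens}. A \emph{secret} is a sequence $\theta=(\tau_1,\dots,\tau_{S\ell})$ of tokens. An outcome $(\theta,s,v)$ consists of a secret, a \emph{stage} $s\in\{1,\dots,S\}$, and a \emph{password} $v\in\{1,\dots,P\}$. An action $(\theta',s',v',B)$ consists of a guess for each of these and a set $B$ of at most $T$ tokens. Its reward is
\[
\mathbf 1\{\theta'=\theta\}\,\big(\Delta+\gamma\,\mathbf 1\{s'=s\}\big).
\]
To define the observation, let
\[
k=\max\big(\{(s-1)\ell\}\cup\{j:\tau_j\in B\}\big).
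\]
If $v'=v$ or $k\ge s\ell$, the round is \emph{opened} and the learner observes $(\theta,s)$. Otherwise it observes the token $\tau_{k+1}$. In the contextual version, the context is $s$ and the policies are the constant maps. We remove the observations at the end of the section.

\begin{lem}\label{lem:easy}
There is an algorithm, not depending on the horizon, whose expected regret is at most $8n^\beta$ on every sequence of $n\le T$ outcomes.
\end{lem}

\begin{proof}
The learner guesses the password uniformly at random on each round. It starts with $B=\emptyset$ and adds one token per round: the observed token if the round is not opened, and the last token of the revealed secret if it is. Call a secret \emph{known} once a round carrying it has been opened. Every later round with that secret is opened as well. None of this depends on the guesses $(\theta',s')$, which we now specify.

Each known secret $\theta$ supplies $S+1$ experts. Expert $(\theta,s)$ always guesses $(\theta,s)$. Expert $(\theta,*)$ guesses $\theta$ and the stage of the latest round with secret $\theta$; in the contextual version it guesses the current stage. After each round the learner knows the rewards of all its experts, since either the round was opened or all of them earned zero.

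Represent expert $(\theta,j)$ by the vector $e_\theta+e_{\theta,j}$, where all the vectors $e$ are orthonormal. On a round $t$ with a known secret $\theta$ and stage $s$, the reward of each expert is the inner product of its vector with
\[
f_t=\Delta e_\theta+\gamma e_{\theta,s}+\gamma\,\mathbf 1\{(\theta,*)\text{ guesses }s\}\,e_{\theta,*}.
\]
On other rounds put $f_t=0$. The learner runs projected gradient ascent with steps $1/\sqrt t$ on the convex hull of $0$ and the current experts. It samples a vertex whose mean is the current iterate, and guesses arbitrarily if that vertex is $0$. The hulls increase with $t$ and have diameter at most $2$, and $\|f_t\|\le1$. Conditional on the password guesses, the expected regret on any interval to any expert available throughout that interval is therefore at most
\begin{equation}\label{eq:interval}
\frac{2^2\sqrt n}2+\sum_{t\le n}\frac1{2\sqrt t}\le3\sqrt n .
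\end{equation}

Fix a sequence of outcomes and a comparator action that guesses $(\theta,s_0)$. Call the rounds with secret $\theta$ the \emph{$\theta$-rounds}. Let $N_0$ be the length of the longest initial run of $\theta$-rounds in which the stage never decreases and no stage occurs more than $\ell$ times.

We claim that $\theta$-round $N_0+1$, if it exists, is opened. This is clear if an earlier one was opened. Otherwise, track the largest index of a token of $\theta$ in $B$. An unopened $\theta$-round of stage $s$ raises this index by at least one, and to at least $(s-1)\ell+1$. So the index is at least $s\ell$ after $\ell$ such rounds of stage $s$, or after one of a higher stage. By the definition of $N_0$, one of these has happened for the stage $s$ of $\theta$-round $N_0+1$. This proves the claim.

On the first $N_0+1$ of the $\theta$-rounds, the comparator earns at most
\[
\Delta N_0+\gamma\min\{\ell,n\}+1\le\Delta N_0+n^\beta+1 .
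\]
Afterwards expert $(\theta,s_0)$ is available and (\ref{eq:interval}) applies. Let $W\ge0$ be the learner's reward up to and including $\theta$-round $N_0$. Its expected regret to the comparator is at most
\begin{equation}\label{eq:reg}
(\Delta N_0-\E W)+n^\beta+1+3\sqrt n .
\end{equation}

If $N_0\le4N$, then $\Delta N_0\le4^{1-\beta}N_0^\beta\le2n^\beta$. Suppose instead that $N_0>4N$. With probability at least $1-(1-1/P)^N\ge N/(2P)$, the learner guesses the password on one of the first $N$ of the $\theta$-rounds. Expert $(\theta,*)$ is then available on $\theta$-rounds $N+1,\dots,N_0$. With contexts it earns the bonus $\gamma$ on all of them. Without contexts it misses only when the stage increases, which happens fewer than $S=N$ times. In both cases it earns at least $\gamma(N_0-2N)\ge\gamma N_0/2$. By (\ref{eq:interval}),
\[
\E W\ge\frac N{2P}\cdot\frac{\gamma N_0}2-3\sqrt n\ge\Delta N_0-3\sqrt n .
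\]
So $\Delta N_0-\E W\le3n^\beta$ for every $N_0$, and (\ref{eq:reg}) is at most $8n^\beta$.
\end{proof}

\begin{lem}\label{lem:hard}
If $\cT$ is large enough, then for every algorithm there is a sequence of $T$ outcomes, all with the same secret, on which the algorithm earns zero reward with probability greater than $\delta$.
\end{lem}

\begin{proof}
Draw $\theta$ and the passwords $v_1,\dots,v_T$ independently and uniformly, and let round $t$ have stage $s_t=\lceil t/\ell\rceil$. Consider a simulated run in which the algorithm always receives reward zero and, on round $t$, observes the token $\tau_{k+1}$ with
\[
k=\max\big(\{(s_t-1)\ell\}\cup\{j<t:\tau_j\in B_t\}\big).
\]
Here $k\le t-1<s_t\ell$. Hence the simulated action on round $t$ depends only on $\tau_1,\dots,\tau_{t-1}$ and the algorithm's random bits.

The real run coincides with the simulated one unless, for some $t$, the simulated action has $v'_t=v_t$, has $\theta'_t=\theta$, or has $\tau_j\in B_t$ for some $j\ge t$. The last two possibilities have total probability at most $T(1+TS\ell)/|\cT|$. The passwords are independent of the secret and the simulated run. So the two runs coincide with probability at least
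\[
\Big(1-\frac1P\Big)^T\Big(1-\frac{T(1+TS\ell)}{|\cT|}\Big).
\]
Since $(1-1/P)^T>e^{-T/(P-1)}\ge\delta$, this exceeds $\delta$ when $\cT$ is large. By averaging, some fixed choice of secret and passwords has the same property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On the sequence of Lemma~\ref{lem:hard}, $\Gm\ge\Delta T$. Since $\delta\le0.99$, we have $\ln(1/\delta)\ge L/162$, and so $P\le c\,T/L$. Also $T/m\le N\le2T/m$ and $m_*\le m\le2m_*$. Therefore
\[
\Delta T\ge c\min\big\{T^\beta m^{1-\beta},\ TL\,\ell^{\beta-1}/m\big\}\ge c\,Q,
\]
where we used (\ref{eq:Q}) and the identity $\ell^{\beta-1}/m=m^{1-\beta-\alpha}$, which holds in both settings.

To obtain reward-only feedback, give the finitely many observations distinct codes in the interval $[0,\min\{\Delta/2,1/T\}]$ and add the code to the reward. The original rewards $0$, $\Delta$ and $\Delta+\gamma$ are at least $\Delta$ apart. So the new reward lies in $[0,1]$ and carries exactly the information in the old feedback. Regret over at most $T$ rounds changes by at most $1$. Lemmas~\ref{lem:easy} and~\ref{lem:hard} now give (a) and (b).
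\end{proof}

\section{ONE PROBLEM FOR ALL HORIZONS}

The problem in Section~\ref{sec:lower} depends on $T$. If we keep the observations and allow infinitely many actions, this dependence can be removed at the cost of a logarithm.

\begin{thm}\label{thm:single}
There is a problem without contexts that has the following two properties. One algorithm has expected regret at most $8\sqrt T$ on every sequence of every length $T$. For all large $T$ and every algorithm, some sequence of length $T$ forces regret at least $c\,T^{5/8}/\ln T$ with probability at least $0.99$.
\end{thm}

\begin{proof}
In the construction of Section~\ref{sec:lower}, take $\cT=[0,1]$ and let $B$ be any finite set. Lemma~\ref{lem:easy} then holds for all $n$, since $n\le T$ was needed only to bound $|B|$. Lemma~\ref{lem:hard} also holds, since an unseen token is now guessed with probability zero.

For each $j\ge j_0$, where $j_0\ge2$ is a large constant, take this problem with $\beta=1/2$, $\delta=0.99$ and horizon $2^j$, and divide its rewards by $j$. In the combined problem, an action lists one action for each component $j$. An outcome selects one component and an outcome of that component. The learner receives that component's feedback together with the index $j$.

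Run the algorithm of Lemma~\ref{lem:easy} in each component, advancing it only on that component's rounds. If component $j$ occurs $n_j$ times, then by the Cauchy--Schwarz inequality the expected regret is at most
\[
\sum_j\frac{8\sqrt{n_j}}j\le8\sqrt T\Big(\sum_{j\ge2}j^{-2}\Big)^{1/2}\le8\sqrt T .
\]
For the lower bound, choose $j$ with $T\le2^j<2T$, extend the given algorithm arbitrarily to $2^j$ rounds, and apply Lemma~\ref{lem:hard} to component $j$. With probability at least $0.99$, the algorithm earns nothing in the first $T$ rounds. A fixed action earns at least $\Delta T/j\ge c\,T^{5/8}/\ln T$ in those rounds.
\end{proof}

By Theorem~\ref{thm:main}, the minimax median regret of this problem is $T^{5/8}$ up to a logarithmic factor.

\appendix

\section{PROOF OF LEMMA \ref{lem:coarse}}

The $m+3$ sequences $x_{i,b}$, $u_b$, $y_b$ and $z_b$ take values in $[0,1]$. The conditional mean of $z_b$ is $\mu_b=d_b-\epsilon$. The others have conditional means at most $d_b$, by (\ref{eq:ceiling}) and because $I_b$ is conditionally independent of the rest of the block's randomness.

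Apply the Azuma--Hoeffding inequality to each sequence on each interval, and note that $2(m+3)n^2\le T^2$. With probability at least $1-T^2e^{-2\Lambda^2}\ge1-e^{-L}$, every such sum is within $\sqrt n\,\Lambda$ of the sum of its conditional means. This gives (\ref{eq:a}), and also
\begin{equation}\label{eq:z}
\sum_{k\in J}(d_k-z_k)\le n\epsilon+\sqrt n\,\Lambda\le w ,
\end{equation}
which is the first half of (\ref{eq:b}).

The rest adapts the argument for \texttt{Exp3.P} and \texttt{Exp4.P} to two options, one of which is always observed. Let
\[
g_b=z_b-u_b\in[-1,1],\qquad \hat g_b=\frac{I_bg_b+\eta}{q_b},\qquad \rho_b=\frac1{1+e^{-\eta H_{b-1}}},
\]
so that $H_b=\sum_{k\le b}\hat g_k$ and $I_bg_b=y_b-u_b$. For the analysis, continue drawing $I_b$ and updating $H_b$ after block $b^*$, where $g_b=0$. Since $q_b\ge2\eta$ and $\eta\le1/2$, we have $|\eta\hat g_b|\le1$. Using $e^x\le1+x+x^2$ for $x\le1$,
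\[
\frac1\eta\ln\frac{1+e^{\eta H_b}}{1+e^{\eta H_{b-1}}}
=\frac1\eta\ln\big(1+\rho_b(e^{\eta\hat g_b}-1)\big)\le\rho_b\hat g_b+\eta\rho_b\hat g_b^2 .
\]
Either $\rho_b=q_b$, or $\rho_b<q_b=2\eta$. In both cases,
\[
\rho_b\hat g_b\le I_bg_b+\frac{2\eta I_b}{q_b}+\eta,
\qquad
\eta\rho_b\hat g_b^2\le\frac{\eta(2I_b+2\eta^2)}{q_b}\le\frac{2\eta I_b}{q_b}+\eta^2 .
\]
The variables $\eta I_b/q_b$ lie in $[0,1]$ and have conditional mean $\eta$, so their exponentials have conditional mean at most $e^{2\eta}$. With probability at least $1-e^{-L}$, their sum is at most $2\sqrt n+L$. On this event, telescoping gives, for every $b$,
\begin{equation}\label{eq:master}
\max\{0,H_b\}\le\sum_{k\le b}(y_k-u_k)+\sqrt n\ln2+\sqrt n+1+4(2\sqrt n+L)
\le\sum_{k\le b}(y_k-u_k)+11\sqrt n+4L .
\end{equation}
The left side is nonnegative, so (\ref{eq:c}) follows.

Finally, let $X_b=g_b-I_bg_b/q_b$. Given the past and $g_b$, this variable has mean zero and second moment at most $1/q_b$, and $|\eta X_b|\le1$. The conditional mean of $e^{\eta X_b}$ is therefore at most $e^{\eta^2/q_b}$. It follows that $\exp\big(\eta\sum_{k\le b}(g_k-\hat g_k)\big)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-e^{-L}$,
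\[
H_b\ge\sum_{k\le b}g_k-\sqrt n\,L\qquad\text{for all }b.
\]
Substituting this into (\ref{eq:master}) gives
\[
\sum_{k\le b}(z_k-y_k)\le11\sqrt n+4L+\sqrt n\,L\le16\sqrt n\,\Lambda .
\]
Adding the first inequality in (\ref{eq:z}) proves the second half of (\ref{eq:b}). The three events we used fail with total probability at most $3e^{-L}$. \qed

\end{document}
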